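# Mixing distortion models: a classification under data processing and the cost of closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most of the usual distortion models are preserved by convex mixtures, and we study how far this extends. We consider a space of $n\ge3$ points, continuous distorting functions with convex balls, and only those balls that stay away from the boundary of the simplex. Under the data processing inequality, closure under mixture holds precisely for a one-parameter family of vertical barrier models, up to a continuous rescaling of the radius. This family runs from the pari mutuel model through total variation to the linear vacuous model. For $n\ge5$, a model that satisfies data processing, and whose small balls are not all vertical barrier models, generates under mixture a family of dimension at least $2n-1$. We construct models attaining this bound. Without data processing, we treat distorting functions that are convex in the first argument and locally $\alpha$-Hölder in the second. Closure then forces all the balls to be homothetic if $\alpha>1-1/n$, but not if $\alpha<1-1/n$.

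**Keywords:** distortion models, convex mixture, vertical barrier models, data processing, imprecise probabilities

## 1. Introduction

A distortion model replaces a probability measure by a ball around it [11, 12]. On a space of $n$ points it needs only $n$ parameters. This economy survives a merging operation as long as the result is again a ball.

Destercke, Montes and Miranda [5] tested six models in this respect. For convex mixtures their answer is positive for the pari mutuel (PMM), linear vacuous (LV), total variation (TV) and Kolmogorov models, and negative for the constant odds ratio (COR) model. For the $L_1$ model they left the case $n>11$ open. In [5, Sec. 9] they ask which properties of the distorting function characterise closure under merging.

We address this question for convex mixtures, and find that their list of positive answers can hardly be enlarged among models satisfying data processing. After the preliminaries of Section 2:

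- Section 3 shows that, under data processing and for $n\ge3$, closure leaves a single one-parameter family of models. It also constructs infinitely many other models that are closed under mixtures of balls with equal radii.
- Section 4 gives lower bounds, again under data processing, on the dimension of the family that a model generates by mixtures.
- Section 5 drops data processing. For convex distorting functions, it finds the Hölder exponent above which closure forces all the balls to have the same shape.

Section 6 summarises the results.

The closest earlier work is by Miranda, Pelessoni and Vicig [9]. They represent the vertical barrier models of [4] as neighbourhoods and study their behaviour under merging. We claim no novelty for these models or for the computation of their mixtures. Our contribution is the converse. Bronevich [2] studies closure from the opposite side, fixing the family and varying the aggregation rule. The nearest classification we know is that total variation is essentially the only $f$-divergence that is also an integral probability metric [13]. We assume neither of these functional forms, nor symmetry, and we allow a mixture to have any centre and any radius.

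## 2. Preliminary concepts

### 2.1. Notation

Throughout, $\mathcal X$ has $n\ge3$ elements. We write $\mathbb P$ for the set of probability measures on $\mathcal X$, $\mathbb P^*$ for the strictly positive ones, $U$ for the uniform one and $e_x$ for the point mass at $x$. Signed measures are vectors in $\mathbb R^{\mathcal X}$, and $H_0$ is the space of those with total mass zero. An event is *non-trivial* if it differs from $\emptyset$ and $\mathcal X$.

A *gamble* is a function $f:\mathcal X\to\mathbb R$. A compact convex set $C\subseteq\mathbb P$ is determined by its *upper prevision* $f\mapsto\max_{P\in C}P(f)$, which is its support function. The *mixture* $\epsilon C_1+(1-\epsilon)C_2$ is a Minkowski combination, and its upper prevision is the same combination of those of $C_1$ and $C_2$.

A stochastic matrix $W$ on $\mathcal X$ acts on measures by $P\mapsto PW$ and on gambles by $f\mapsto Wf$.

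We shall use a classical fact (see [7]): a continuous function on an open interval, whose $k$-th differences with small steps vanish near every point, is a polynomial of degree less than $k$.

### 2.2. Distortion models

**Definition 1.** *A* distorting function *is a continuous map $d:\mathbb P^*\times\mathbb P^*\to[0,\infty)$ that vanishes exactly on the diagonal and whose balls*
$$B^\delta(Q)=\{P\in\mathbb P^*: d(P,Q)\le\delta\}$$
*are convex. A ball is* proper *if $\delta>0$ and the ball is compact.*

Restricting attention to proper balls is the standing assumption of [5]. We write $\overline P^\delta_Q(f)$ and $\underline P^\delta_Q(f)$ for the supremum and infimum of $P(f)$ over $B^\delta(Q)$. Two facts will be used repeatedly.

**(F1)** For each $Q$, the ball $B^\delta(Q)$ is proper for small $\delta$ and shrinks to $\{Q\}$ as $\delta\to0$. Indeed, $d(\cdot,Q)$ has a positive minimum on any small Euclidean sphere around $Q$, and a convex ball of smaller radius cannot cross that sphere.

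**(F2)** If $\delta<\delta'$, then $B^\delta(Q)$ lies in the interior of $B^{\delta'}(Q)$ relative to $\mathbb P^*$. This follows from continuity.

**Definition 2.** *A distorting function is* monotone *if it satisfies the data processing inequality*
$$d(PW,QW)\le d(P,Q)$$
*for every stochastic matrix $W$ on $\mathcal X$ without zero columns. It is* radial *if, for every $Q$, there is a convex body $K(Q)\subset H_0$ with $0$ in its interior such that $B^\delta(Q)=(Q+\delta K(Q))\cap\mathbb P^*$ for all $\delta>0$.*

A radial ball is proper exactly when $Q+\delta K(Q)\subset\mathbb P^*$. The PMM, LV and TV functions are monotone and radial. The COR function and the Kullback–Leibler divergence are monotone.

### 2.3. Vertical barrier models

For $a,b\ge0$, let
$$V(Q,a,b)=\{(1-a+b)Q+aR-bR' : R,R'\in\mathbb P\}.$$
When this set is contained in $\mathbb P^*$, it is a *vertical barrier model* [4, 9], and $1-a+b>0$. Its upper prevision is
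$$(1-a+b)Q(f)+a\max f-b\min f,$$
and a non-trivial event $A$ has lower probability $(1-a+b)Q(A)-b$.

The upper and lower probabilities of such an event differ by $a+b$. The lower probabilities of the singletons add up to $1-a-(n-1)b$. Since $n\ge3$, the set therefore determines $(a,b)$.

The upper prevision is additive along the decomposition
$$f=\min f+\int_{\min f}^{\max f}I_{\{f>s\}}\,ds,\tag{1}$$
so the set is defined by its constraints on events. Hence, for $\theta\in[0,1]$, the function
$$d_\theta(P,Q)=\max_{A\ne\emptyset,\mathcal X}\frac{Q(A)-P(A)}{\theta Q(A)+(1-\theta)(1-Q(A))}$$
has the balls $V(Q,\theta\delta,(1-\theta)\delta)\cap\mathbb P^*$; compare [9]. In particular, $d_0=d_{PMM}$, $d_{1/2}=2d_{TV}$ and $d_1=d_{LV}$.

### 2.4. Aim of the paper

We say that $d$ is *closed under mixture* if every mixture of two proper balls is a ball, which is then proper. It is *closed for equal radii* if this holds whenever the two given balls have the same radius. In neither case do we prescribe the centre or the radius of the result.

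To measure the failure of closure, let $p(d)$ be the dimension of the affine hull of the upper previsions of all proper balls. Their convex hull is the smallest family that contains the model and is closed under mixture. Thus $p(d)$ is the number of free parameters of that family. For instance, $p(d_\theta)=n$.

Our aim is to find the closed models and to bound $p(d)$ from below for the others.

## 3. Monotone distorting functions

### 3.1. Behaviour on events

**Proposition 1.** *Let $d$ be monotone and $\delta>0$.*

*(a) The value $\overline P^\delta_Q(f)$ depends only on $\delta$ and the law of $f$ under $Q$. In particular, there is a function $\ell_\delta$ on $(0,1)$ with $\underline P^\delta_Q(A)=\ell_\delta(Q(A))$ for all non-trivial $A$.*

*(b) The function $\ell_\delta$ is continuous and $0\le\ell_\delta(t)\le t$. Both $\ell_\delta(t)/t$ and $(1-\ell_\delta(t))/(1-t)$ are non-decreasing.*

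*(c) If two proper balls $B^\delta(Q)$ and $B^{\delta'}(Q')$ give a non-trivial event $A$ the same lower probability and the same upper probability, then $Q(A)=Q'(A)$ and $\delta=\delta'$.*

*Proof.* (a) Suppose that $f$ under $Q$ and $f'$ under $Q'$ have the same law. Put $W(x,\cdot)=Q'(\cdot\mid f'=f(x))$. Then $QW=Q'$ and $Wf'=f$, so monotonicity gives $\overline P^\delta_Q(f)\le\overline P^\delta_{Q'}(f')$. The reverse inequality follows by symmetry.

(b) The bounds hold because $Q\in B^\delta(Q)$. For $\lambda\in(0,1]$, apply the stochastic map $P\mapsto\lambda P+(1-\lambda)e_x$, first with $x\notin A$ and then with $x\in A$. This gives
$$\ell_\delta(\lambda t)\le\lambda\ell_\delta(t),\qquad \ell_\delta(1-\lambda+\lambda t)\le1-\lambda+\lambda\ell_\delta(t).$$
These are the two monotonicity statements. For $t<t'$ they imply $0\le\ell_\delta(t')-\ell_\delta(t)\le(t'-t)/(1-t)$, which gives continuity.

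(c) By (b), $\ell_\delta$ is strictly increasing where it is positive. Assume $\delta\le\delta'$, and put $t=Q(A)$ and $t'=Q'(A)$. Then
$$0<\ell_\delta(t)=\ell_{\delta'}(t')\le\ell_\delta(t'),$$
so $t\le t'$. The same argument for $A^c$ gives $t=t'$. If $\delta<\delta'$, then (F2) and compactness give $\ell_{\delta'}(t)<\ell_\delta(t)$, a contradiction. □

By (b), there is $\tau=\tau(\delta)\in[0,1]$ such that $\ell_\delta(t)>0$ exactly when $t>\tau$. The centres of the proper balls of radius $\delta$ form the open convex set
$$D_\delta=\{Q\in\mathbb P^*: Q(x)>\tau\text{ for all }x\}.$$
By (F1), $\tau(\delta)\to0$ as $\delta\to0$. Let $I$ be the interval of radii for which $D_\delta\neq\emptyset$.

For $\delta\in I$ we have $U\in D_\delta$ and $\ell_\delta(\tau+)=0$. As $Q$ ranges over $D_\delta$, the probability of an event with $k$ elements, $1\le k\le n-1$, ranges over
$$J_k=\big(k\tau,\;1-(n-k)\tau\big).$$

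### 3.2. Mixtures with equal radii

We first show that the freedom to choose the centre and radius of the mixture cannot be used.

**Proposition 2.** *Let $d$ be monotone and $\delta\in I$. Suppose that every mixture of two proper balls of radius $\delta$ is a ball. Then $\ell_\delta$ is affine on $J_1$, and $Q\mapsto\overline P^\delta_Q(f)$ is affine on $D_\delta$ for every $f$. Thus*
$$\epsilon B^\delta(Q_1)+(1-\epsilon)B^\delta(Q_2)=B^\delta\big(\epsilon Q_1+(1-\epsilon)Q_2\big)\qquad\forall Q_1,Q_2\in D_\delta.$$

*Proof.* Let $Q_1,Q_2\in D_\delta$ differ only at two points $x,y$, and let their mixture be $B^{\delta'}(Q')$. Any other singleton has the same lower and upper probabilities in all three balls. Since $n\ge3$, Proposition 1(c) shows that $\delta'=\delta$ and that $Q'=Q_1$ outside $\{x,y\}$. Moreover,
$$\ell_\delta(Q'(z))=\epsilon\,\ell_\delta(Q_1(z))+(1-\epsilon)\,\ell_\delta(Q_2(z))\qquad\forall z.\tag{2}$$

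Take $\epsilon=1/2$, and let $Q_2$ be obtained from $Q_1$ by exchanging the masses $s,t$ of $x,y$. Then (2) gives $Q'(x)=Q'(y)=(s+t)/2$. Hence
$$2\,\ell_\delta\Big(\frac{s+t}2\Big)=\ell_\delta(s)+\ell_\delta(t)\qquad\text{if } s,t>\tau\text{ and } s+t<c:=1-(n-2)\tau.$$
So $\ell_\delta$ is affine on $(\tau,c/2)$. For any $t\in J_1=(\tau,c-\tau)$, choose $s$ close to $\tau$. Then $s$ and $(s+t)/2$ both lie in $(\tau,c/2)$, so the same affine formula holds at $t$.

Now (2) gives $Q'=\epsilon Q_1+(1-\epsilon)Q_2$ whenever $Q_1$ and $Q_2$ differ at only two points. Thus $F(Q)=\overline P^\delta_Q(f)$ is affine along every direction $e_x-e_y$.

Use the masses of $n-1$ points as coordinates. Then $F$ is affine in each coordinate, so it is locally a polynomial with $\partial_i^2F=0$. Also $(\partial_i-\partial_j)^2F=0$, so $\partial_i\partial_jF=0$. Therefore $F$ is affine. □

The COR function $\ell_\delta(t)=(1-\delta)t/(1-\delta t)$ is affine on no interval. So the failure found in [5, Ex. 11] occurs for every $n\ge3$ and every $\delta\in(0,1)$. The next result shows that it is shared by every monotone model, other than LV, that never produces zero lower probabilities.

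**Corollary 3.** *In Proposition 2, suppose also that all balls of radius $\delta$ are proper. Then there is $a$ such that $B^\delta(Q)=(1-a)Q+a\mathbb P$ for all $Q$.*

*Proof.* Here $\tau=0$, so $\ell_\delta(t)=(1-a)t$ on $(0,1)$ for some $a$. As $Q\to e_x$, the affine function $Q\mapsto\overline P^\delta_Q$ converges to the upper prevision of a compact convex set $C_x\subseteq\mathbb P$. Then $B^\delta(Q)=\sum_xQ(x)C_x$.

In $C_x$ the point $x$ has lower probability $1-a$, so $C_x\subseteq(1-a)e_x+a\mathbb P$. The upper probability of $x$ is $1$, and that of each other point is $a$. Hence $C_x$ contains every vertex of that simplex. □

For radial functions we can list all the solutions.

**Theorem 4.** *A radial distorting function is monotone and closed for equal radii if and only if the support function of $K(Q)$ is*
$$\sigma_Q(f)=\sum_xQ(x)\,h\big(\max f-f(x),\,f(x)-\min f\big),\tag{3}$$
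*where $h:[0,\infty)^2\to[0,\infty)$ is sublinear, non-decreasing in each argument and not identically zero. Every such $h$ defines a distorting function.*

*Proof.* Assume monotonicity and closure. The sets $D_\delta$ exhaust $\mathbb P^*$, so Proposition 2 gives $\sigma_Q=\sum_xQ(x)\psi_x$. Each $\psi_x=\lim_{Q\to e_x}\sigma_Q$ is non-negative, sublinear and unchanged by adding constants.

Monotonicity says that $K(Q)W\subseteq K(QW)$, that is,
$$\sigma_Q(Wf)\le\sigma_{QW}(f).\tag{4}$$
By continuity, (4) extends to $Q=e_x$ and to all stochastic matrices.

Suppose that $g(x)=f(y)$ and that $g$ takes its values in $[\min f,\max f]$. Then $g=Wf$ for some $W$ whose row $x$ is $e_y$, so $\psi_x(g)\le\psi_y(f)$. It follows that $\psi_x(f)$ is a non-decreasing function $h$ of the pair in (3), and that $h$ does not depend on $x$. For distinct $x,y,z$ we have $h(s,t)=\psi_x(sI_{\{y\}}-tI_{\{z\}})$, so $h$ is sublinear. It is non-zero because $K(Q)\ne\{0\}$.

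Conversely, take such an $h$. Then (3) is sublinear in $f$ and unchanged by adding constants. At least one of $h(1,0)$ and $h(0,1)$ is positive, so $\sigma_Q(f)>0$ for non-constant $f$. Therefore
$$d(P,Q)=\max_{f\text{ non-constant}}\frac{P(f)-Q(f)}{\sigma_Q(f)}$$
is a radial distorting function. Since $h$ is non-decreasing and convex,
$$\begin{aligned}h\big(\max Wf-Wf(x),\,Wf(x)-\min Wf\big)&\le h\big(\max f-Wf(x),\,Wf(x)-\min f\big)\\&\le\sum_yW(x,y)\,h\big(\max f-f(y),\,f(y)-\min f\big).\end{aligned}$$
This gives (4). Closure for equal radii holds because (3) is affine in $Q$. □

The linear choice $h(s,t)=\theta s+(1-\theta)t$ gives $d_\theta$, which is therefore monotone. If $h$ is not linear, there are no $\delta\in I$ and $a,b$ with $B^\delta(Q)=V(Q,a,b)$ throughout $D_\delta$. Indeed, comparing the coefficients of $Q(x)$ would give $\delta h(s,t)=as+bt$.

**Example 1.** Let $h(s,t)=\max\{s,t\}$. A proper ball gives every non-trivial event the bounds $Q(A)\pm\delta$, exactly as the TV model does. It is nevertheless smaller than the TV ball. For $n=3$ and $f=(0,\frac12,1)$ we get $\sigma_U(f)=5/6$, whereas TV gives $1$. By the next theorem, this model is not closed under mixture. So closure cannot in general be decided from the lower probabilities of events. ♦

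### 3.3. Mixtures with arbitrary radii

**Theorem 5.** *A monotone distorting function on $n\ge3$ points is closed under mixture if and only if there are $\theta\in[0,1]$ and a continuous increasing function $r:I\to(0,\infty)$ such that every proper ball satisfies*
$$B^\delta(Q)=V\big(Q,\theta r(\delta),(1-\theta)r(\delta)\big).$$
*In other words, it is the ball of $d_\theta$ with the same centre and radius $r(\delta)$.*

*Proof.* Assume closure. By Proposition 2, for each $\delta\in I$ the function $\ell_\delta$ is affine on $J_1$, with some slope $\beta_\delta>0$. Moreover,
$$\overline P^\delta_Q(f)=\overline P^\delta_U(f)+\beta_\delta\,\Lambda_\delta(Q-U,f)\qquad\forall Q\in D_\delta,$$
where $\Lambda_\delta(\cdot,f)$ is linear on $H_0$.

*Step 1: proper balls of equal radius are translates.* The lower probabilities of the singletons add up to $n\ell_\delta(1/n)$. This number does not depend on $Q$, and it is strictly decreasing in $\delta$ by (F2). So the lower probabilities of the singletons determine first the radius of a proper ball, and then its centre.

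Fix $\delta,\delta'\in I$. For small $z\in H_0$, consider the proper ball
$$\tfrac12B^{\delta}(U+z/\beta_{\delta})+\tfrac12B^{\delta'}(U-z/\beta_{\delta'}).$$
Its lower probabilities on singletons do not depend on $z$, so neither does the ball. Hence $\Lambda_\delta=\Lambda_{\delta'}$.

As $\delta\to0$, (F1) gives $\overline P^\delta_Q(f)\to Q(f)$ and $\beta_\delta\to1$. Thus $\Lambda_\delta(z,f)=z(f)$, and
$$B^\delta(Q)=\beta_\delta Q+L_\delta\qquad\forall Q\in D_\delta,$$
where $L_\delta$ is a compact convex set of signed measures of total mass $1-\beta_\delta$.

*Step 2: the shape of $L_\delta$.* Monotonicity gives $L_\delta W\subseteq L_\delta$ whenever $UW\in D_\delta$. This applies to permutations. It also applies to the matrix that moves a small fraction of the mass at $y$ to $x$. Taking powers of that matrix and passing to the limit, we see that $L_\delta$ is invariant under moving all the mass at $y$ to $x$.

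Choose $z\in L_\delta$ whose positive part has the largest possible mass $a$. Its negative part has mass $b=a-1+\beta_\delta$. Gather the positive part at one point and the negative part at another. After permuting, we obtain $ae_x-be_y\in L_\delta$ for all $x\ne y$, and one more move covers $x=y$. By convexity, $a\mathbb P-b\mathbb P\subseteq L_\delta$.

Any element of $L_\delta$ has a positive part of mass $a'\le a$. Adding $(a-a')U$ to its positive and negative parts shows that it lies in $a\mathbb P-b\mathbb P$. Therefore $B^\delta(Q)=V(Q,a_\delta,b_\delta)$ on $D_\delta$, with $(a_\delta,b_\delta)=(a,b)$.

*Step 3: the parameters lie on a ray.* For two vertical barrier models, put $\beta_i=1-a_i+b_i$. Then
$$\epsilon V(Q_1,a_1,b_1)+(1-\epsilon)V(Q_2,a_2,b_2)=V(Q,a,b),\tag{5}$$
where $(a,b)=\epsilon(a_1,b_1)+(1-\epsilon)(a_2,b_2)$ and $Q$ is proportional to $\epsilon\beta_1Q_1+(1-\epsilon)\beta_2Q_2$.

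Since a model determines its pair $(a,b)$, the set $\{(a_\delta,b_\delta):\delta\in I\}$ is convex. By Step 1, the linear function $a+(n-1)b$ is strictly increasing in $\delta$, so it is injective on this set. The set is therefore a segment. By (F1), the origin is one of its limit points. Thus $(a_\delta,b_\delta)=r(\delta)(\theta,1-\theta)$. The function $r$ is increasing and its range is an interval, so it is continuous.

*Converse.* By (5) and the continuity of $r$, a mixture of proper balls is $V(Q,a,b)$ with $(a,b)=r(\delta)(\theta,1-\theta)$ for some $\delta\in I$. Put $\beta=1-a+b$. The mixture lies in $\mathbb P^*$, so $Q(x)>b/\beta$ for all $x$. Also $\ell_\delta(t)=\beta t-b$ on $J_1$ and $\ell_\delta(\tau+)=0$, so $\tau=b/\beta$. Hence $Q\in D_\delta$, and the mixture is $B^\delta(Q)$. □

The next example shows the role of the hypotheses.

**Example 2.** On two points, the proper COR balls are all the non-degenerate compact subintervals of $(0,1)$. They are closed under mixture although $\ell_\delta$ is not affine. So $n\ge3$ is needed.

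Monotonicity cannot be replaced by invariance under relabelling together with the marginalisation property of [5]. Consider the Euclidean model [10], normalised as $d(P,Q)=\sqrt n\,\|P-Q\|_2$. It is closed under mixture, since it comes from a norm. Summing out a factor with $m$ values multiplies the Euclidean norm by at most $\sqrt m$, with equality for vectors that are constant along that factor. So the marginal of a proper ball is the ball of the same radius around the marginal of its centre. These balls are not polytopes. ♦

## 4. The cost of closure

If every proper ball is a vertical barrier model, then $p(d)\le n+1$. Outside that class there is a gap, at least for small radii.

**Theorem 6.** *Let $n\ge5$ and let $d$ be monotone. If $p(d)<2n-1$, then for every $\delta$ with $\tau(\delta)<1/(n+1)$ there are $a,b\ge0$ such that*
$$B^\delta(Q)=V(Q,a,b)\qquad\forall Q\in D_\delta.$$
*In particular this holds for all sufficiently small $\delta$. The bound is sharp: every non-linear $h$ in Theorem 4 gives $p(d)=2n-1$.*

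*Proof.* Let $E$ be the linear span of the upper previsions of the proper balls. They all take the value $1$ at the constant gamble $1$, so $\dim E=p(d)+1\le2n-1$. A finite-dimensional space is closed under pointwise limits. By (F1), $E$ therefore contains the $n$-dimensional space $E_0$ of linear functionals.

*Step 1: symmetry.* The symmetric group acts on $E/E_0$, which has dimension at most $n-1$. A proper ball centred at $U$ gives a non-zero invariant vector. Hence every irreducible constituent has dimension at most $n-2$. For $n\ge5$, the only such representations are the trivial and sign representations [6]. So even permutations act trivially on $E/E_0$.

Fix $\delta$ as in the statement. For $Q\in D_\delta$ define the width
$$\omega_Q(f)=\overline P^\delta_Q(f)+\overline P^\delta_Q(-f).$$
Adding a linear functional to $\overline P^\delta_Q$ does not change the width. Thus $Q\mapsto\omega_Q(f)$ is invariant under even permutations of the coordinates of $Q$.

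*Step 2: gambles with a tie.* Suppose $f(x)=f(y)$ for some $x\ne y$. By Proposition 1(a), $\omega_Q(f)$ is constant along the direction $e_x-e_y$. By Step 1, it is constant along every direction $e_{x'}-e_{y'}$. So it does not depend on $Q\in D_\delta$.

In fact it depends only on the set of values of $f$. Consider two gambles with the same values, whose multiplicities $(k_i)$ and $(k_i')$ differ by the transfer of one unit. Then $\sum_i\max\{k_i,k_i'\}\tau=(n+1)\tau<1$. We can therefore choose a law that gives the $i$-th value a mass greater than $\max\{k_i,k_i'\}\tau$. Both gambles have this law under suitable centres in $D_\delta$. Any two multiplicity vectors are linked by such transfers, which proves the claim.

*Step 3: the width is a multiple of the range.* Write $\omega(Y)$ for the width of a gamble with a tie and value set $Y$, and put $w=\omega(\{0,1\})$. The following reduction to the extreme values is in the spirit of Arrow and Hurwicz [1].

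For $u\in(0,1)$, the width of $(0,t,u,1,\dots,1)$ is convex in $t$. It takes the same value at $t=0$, $t=u$ and $t=1$, so it is constant on $[0,1]$. Consequently,
$$\omega(\{0,u,1\})=\omega(\{0,t,u,1\})=\omega(\{0,t,1\})\qquad\forall t,u\in(0,1).$$
Letting $t\to0$ shows that this common value is $w$.

Now let $f$ be any gamble with maximum $1$ at $x$ and minimum $0$ at $y$. Sublinearity and (1) give $\omega_Q(f)\le w$. Let $W$ fix $x$ and $y$, and let all its other rows be $Q(\cdot\mid\mathcal X\setminus\{x,y\})$. Then $QW=Q$, so monotonicity gives $\omega_Q(f)\ge\omega_Q(Wf)=w$. We conclude that
$$\omega_Q(f)=w\,(\max f-\min f)\qquad\text{for every gamble } f.$$

*Step 4: the lower probability is affine.* The width is additive on the cone of gambles with a maximum at $x$ and a minimum at $y$. Its two summands are subadditive, so each of them is additive on that cone. By (1), $\overline P^\delta_Q$ is then determined by its values on events. Additivity also gives
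$$\ell_\delta(t+s)+\ell_\delta(t+s')=\ell_\delta(t)+\ell_\delta(t+s+s'),\tag{6}$$
where $t=Q(A)$ for an event with $1\le|A|\le n-3$, and $s,s'$ are the masses of two points outside $A$.

Start with $s=s'$ slightly above $\tau$, and vary $s,s'$ while keeping their sum fixed. By (6), the small second differences of $\ell_\delta$ vanish near every point of $J_{|A|+1}$. So $\ell_\delta$ is affine on each of $J_2,\dots,J_{n-2}$. Consecutive intervals overlap because $(n+1)\tau<1$, so a single formula $\ell_\delta(t)=\beta t-b$ holds on all of them. Equation (6) with $|A|=1$ and $|A|=n-3$ extends this formula to $J_1$ and $J_{n-1}$.

The two monotonicity statements of Proposition 1(b) give $b\ge0$ and $a:=1-\beta+b\ge0$. The upper previsions of $B^\delta(Q)$ and $V(Q,a,b)$ agree on events and are additive along (1), so the two sets coincide.

*Sharpness.* For the model (3), the space $E$ lies in the span of $E_0$ and the $n$ functions $\psi_x$. Hence $p(d)\le2n-1$. If $h$ is not linear, the conclusion just proved fails, as noted before Example 1. So $p(d)=2n-1$. □

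The cost is much higher when the model is already non-linear on events.

**Proposition 7.** *Let $d$ be monotone, $\delta\in I$ and $2\le k<n/2$. Suppose that there is no neighbourhood of $k/n$ on which $\ell_\delta$ is a polynomial of degree less than $k$. Then*
$$p(d)\ge\binom nk-\binom n{k-1}.$$

*Proof.* Consider the functions $A\mapsto\ell_\delta(Q(A))$ on the events with $k$ elements, for $Q\in D_\delta$. They span a permutation-invariant space $M$ that contains the constants, and $\dim M\le p(d)+1$.

The space of all functions on these events is a direct sum $M_0\oplus\dots\oplus M_k$ of pairwise non-isomorphic irreducible representations [6]. Here $M_0$ consists of the constants and $\dim M_k=\binom nk-\binom n{k-1}$. The sum $M_0\oplus\dots\oplus M_{k-1}$ is spanned by the indicators of $\{A:T\subseteq A\}$ with $|T|=k-1$. If $M\supseteq M_k$, we are done. Otherwise $M$ lies in the span of these indicators.

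Take $k$ disjoint pairs $\{x_i,y_i\}$, and form the alternating sum over the $2^k$ events that contain one point from each pair. This sum annihilates every indicator above, because $T$ misses some pair.

Choose $Q$ near $U$ with $Q(x_i)=t/k$ and $Q(y_i)=t/k+\eta$. Since $n>2k$, this is possible for all $t$ near $k/n$ and all small $\eta$. The alternating sum is then, up to sign, the $k$-th difference of $\ell_\delta$ at $t$ with step $\eta$. So these differences vanish, contrary to the hypothesis. □

For the COR model, the choice $k=\lfloor(n-1)/2\rfloor$ gives $p(d)=\Omega(2^n/n^{3/2})$. For fixed $k$, the bound is asymptotically sharp.

**Example 3.** For $k\ge2$, let
$$d(P,Q)=\max_{A\ne\emptyset,\mathcal X}\frac{Q(A)-P(A)}{Q(A)-Q(A)^k}.$$
Its balls are defined by the constraints $P(A)\ge g(Q(A))$, where $g(t)=(1-\delta)t+\delta t^k$ is convex. For $0\le f\le1$, Jensen's inequality gives
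$$P(f)\ge\int_0^1g\big(Q(f>s)\big)\,ds\ge g(Q(f)).$$
Taking $f=WI_A$ shows that $d$ is monotone.

The set function $g\circ Q$ is supermodular, so the lower prevision of a proper ball is its Choquet integral, which depends linearly on it. Moreover, $g(Q(A))$ is a polynomial of degree $k$ in $I_A$. Hence $p(d)\le\sum_{j\le k}\binom nj$. Together with Proposition 7, this gives $p(d)=(1+o(1))\,n^k/k!$ as $n\to\infty$. ♦

## 5. Non-monotone distorting functions

If $d(P,Q)$ is a norm of $P-Q$ with unit ball $K$, then
$$\epsilon(Q_1+\delta_1K)+(1-\epsilon)(Q_2+\delta_2K)=\epsilon Q_1+(1-\epsilon)Q_2+\big(\epsilon\delta_1+(1-\epsilon)\delta_2\big)K.$$
This elementary identity covers the Kolmogorov model, and also the $L_1$ model for every $n$. We now show that, for sufficiently regular convex $d$, closure always comes from a common shape.

We call $d$ *locally $\alpha$-Hölder in the centre* if, on every compact subset of $\mathbb P^*$,
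$$|d(P,Q)-d(P,Q')|\le C\|Q-Q'\|^\alpha$$
for some constant $C$. Two sets are *homothetic* if one is a translate of a positive multiple of the other.

**Theorem 8.** *Let $d$ be convex in its first argument and locally $\alpha$-Hölder in the centre, with $\alpha>1-1/n$. Then $d$ is closed under mixture if and only if its proper balls are exactly the sets $R+tK$ with $(R,t)\in\Gamma$, for some convex body $K\subset H_0$ and some convex set $\Gamma\subseteq\mathbb R^{\mathcal X}\times(0,\infty)$.*

*Proof.* Sufficiency follows from the identity above. For necessity it is enough to show that all proper balls are homothetic, since closure then makes $\Gamma$ convex.

Suppose that two proper balls are not homothetic. Their upper previsions are then linearly independent modulo linear functionals. Add $n$ very small balls around linearly independent points of $\mathbb P^*$. By (F1), this gives $n+2$ linearly independent upper previsions. By closure, their convex hull is an $(n+1)$-dimensional simplex $\Sigma$ whose members are all proper balls. We give its span the $L^1$ norm on the unit sphere of gambles.

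The members of $\Sigma$, and hence their centres, lie in one compact subset of $\mathbb P^*$. Their diameters are bounded below. By compactness, their radii are therefore at least some $\delta_0>0$.

Let $B^\delta(Q)$ and $B^{\delta'}(Q')$ be members with $\delta\le\delta'$ and $\|Q-Q'\|\le\rho$. If $P$ is in the first ball, then $d(P,Q')\le\delta'+C\rho^\alpha$. By convexity, the second ball contains
$$Q'+\frac{\delta'}{\delta'+C\rho^\alpha}(P-Q'),$$
which is within $O(\rho^\alpha)$ of $P$. Thus $\overline P^\delta_Q\le\overline P^{\delta'}_{Q'}+O(\rho^\alpha)$ on the sphere. If the integrals of these two functions also differ by at most $\rho^\alpha$, their $L^1$ distance is $O(\rho^\alpha)$.

Now group the members of $\Sigma$ by their centre, to precision $\rho$, and by this integral, to precision $\rho^\alpha$. This covers $\Sigma$ by $O(\rho^{-(n-1)-\alpha})$ sets of diameter $O(\rho^\alpha)$. A simplex of dimension $n+1$ requires $\Omega(\rho^{-\alpha(n+1)})$ such sets. Letting $\rho\to0$ gives $\alpha n\le n-1$, a contradiction. □

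Below this exponent, the centre can encode an additional shape parameter.

**Theorem 9.** *For $0<\alpha<1-1/n$ there is a distorting function, convex in its first argument and $\alpha$-Hölder in the centre, that is closed under mixture and has proper balls that are not homothetic.*

*Proof.* Put $N=n-1$. Identify the affine hull of $\mathbb P$ isometrically with $\mathbb R^N$, with origin $U$, and let $K=\mathbb P-U$.

*Step 1: a Hölder surjection.* We use the standard Cantor set construction of a space-filling map. Let $\rho=2^{-N/\alpha}$, so that $\rho<2^{-(N+1)}$. Starting from $[0.45,0.55]^N$, repeatedly replace each cube by a fixed grid of $2^{N(N+1)}$ disjoint subcubes of ratio $\rho$. Let $Z$ be the limit set.

Likewise, repeatedly divide $[0,1]^{N+1}$ into $2^{N(N+1)}$ cubes of ratio $2^{-N}$. Matching the two trees gives a surjection $(\Phi_1,\Phi_2):Z\to[0,1]^N\times[0,1]$. It is $\alpha$-Hölder because $\rho^\alpha=2^{-N}$.

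Real-valued Hölder functions extend from a subset to the whole space with the same exponent [8]. After truncating and multiplying by a cut-off, we obtain $\mathbb Z^N$-periodic $\alpha$-Hölder maps $v:\mathbb R^N\to\mathbb R^N$ and $\lambda:\mathbb R^N\to[0,1]$. They vanish outside $S=[0.4,0.6]^N+\mathbb Z^N$, and on $Z$ they satisfy $v(y)=\Phi_1(y)-y$ and $\lambda(y)=\Phi_2(y)$. Thus
$$y\mapsto\big(y+v(y),\lambda(y)\big)$$
maps $Z+\mathbb Z^N$ onto $\mathbb R^N\times[0,1]$. Note that $y$ and $2y$ never both lie in $S$.

*Step 2: the balls.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and supported in $(-\frac12,\frac32)$. Put $\chi_j(r)=\chi(j+\log_2r)$ for $j\in\mathbb Z$. For a large constant $M$ and $r>0$, define
$$C(Q,r)=Q+\sum_j\chi_j(r)2^{-j}v(2^jQ)+MrK+r\Big(\sum_j\chi_j(r)\lambda(2^jQ)\Big)(-K),$$
and let $C(Q,0)=\{Q\}$.

For each $r$, at most two consecutive indices have $\chi_j(r)\ne0$, and at most one of them has $2^jQ\in S$. So for $r>0$ the set $C(Q,r)$ has the form
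$$R+MrK+t(-K),\qquad R\in\mathbb R^N,\quad r>0,\quad 0\le t\le r.\tag{7}$$
Every set (7) occurs. To see this, choose $j$ with $\chi_j(r)=1$. Then choose $y\in Z+\mathbb Z^N$ with $y+v(y)=2^jR$ and $\lambda(y)=t/r$, and take $Q=2^{-j}y$.

*Step 3: the distorting function.* In a unit direction, the support function of $C(Q,r)-Q$ has the form $rG(\log r)$. Here $G$ is $M$ times the support value of $K$, plus a term that is bounded, together with its first two derivatives, independently of $M$, $Q$ and the direction. The support values of $K$ are bounded away from zero. So for large $M$,
$$G+G'\ge1,\qquad G''-G<0.$$
The first inequality says that the support function increases in $r$ at rate at least $1$. The second says that it is concave in $\delta=r^2$, since its second derivative in $\delta$ is $\frac14\delta^{-3/2}(G''-G)$.

Define $d(P,Q)=\min\{r^2:P\in C(Q,r)\}$. This function vanishes exactly on the diagonal. By the concavity just proved, $d(\cdot,Q)$ has a convex epigraph. By the growth rate, $\sqrt d$ is $1$-Lipschitz in $P$, and hence bounded.

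For bounded $r$, moving $Q$ by a distance $\eta\le2$ changes the support function by $O(\eta+r^{1-\alpha}\eta^\alpha)=O(\eta^\alpha)$. The growth rate now shows that $\sqrt d$, and therefore $d$, is $\alpha$-Hölder in $Q$.

Since $Q\in C(Q,r)$, the proper balls are exactly the sets (7) contained in $\mathbb P^*$. This family is closed under mixture. It contains simplices, for $t=0$, and polytopes that are not simplices, for $t>0$. □

## 6. Conclusions

Under data processing and for $n\ge3$, the positive answers of [5] for the PMM, TV and LV models extend to the functions $d_\theta$. Up to a rescaling of the radius, and as far as proper balls are concerned, they extend no further. Table 1 collects the models discussed above.

| Model | Closed for equal radii | Closed under mixture | $p(d)$ |
|---|---|---|---|
| $d_\theta$, including PMM, TV and LV | YES | YES (Thm. 5) | $n$ |
| Norms, including Kolmogorov and $L_1$ | YES | YES (Sec. 5) | $n$ |
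| Model (3) with non-linear $h$ | YES (Thm. 4) | NO (Thm. 5) | $2n-1$ for $n\ge5$ (Thm. 6) |
| Example 3, with $k$ fixed | NO (Prop. 2) | NO | $(1+o(1))\,n^k/k!$ |
| COR | NO (Prop. 2) | NO | $\Omega(2^n/n^{3/2})$ (Prop. 7) |

Table 1. Closure under mixture, and dimension of the family generated by the proper balls.

Several questions remain. We have not decided the endpoint $\alpha=1-1/n$ between Theorems 8 and 9, and Theorem 6 makes no claim for $n\le4$. For non-radial monotone functions, Proposition 2 characterises closure for equal radii but does not list the solutions. Finally, the functionals (3) resemble Cohen's expected utilities that depend on the worst and best outcomes [3], which may suggest a behavioural interpretation of these models.
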